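# Best-of-N Has No Polynomial Analogue under Stochastic Transitions: Horizon Exponents for Planning near a Base Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Improving a base policy with a simulator is a basic step in planning and in inference-time alignment. With deterministic transitions, its cost is linear in the horizon $H$: at constant accuracy, best-of-$N$ sampling competes with every policy of coverage $C$ using $O(CH)$ calls. With stochastic transitions this method mistakes luck for good decisions, and general-purpose planners have costs exponential in $H$. We determine, up to constant factors, the power of $H$ that stochastic transitions require. At constant accuracy, competing with coverage $C$ costs

$$H^{\Theta(\log C/\log\log C)}$$

calls for large $H$, up to a factor polynomial in $C$. For the KL-regularized value at temperature $\beta$ and accuracy $\varepsilon$, the exponent is

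$$\Theta\Big(\frac{1}{\beta\log(1+1/\beta)}+\log\log\frac{3}{\varepsilon}\Big).$$

The upper bounds hold on arbitrary state and action spaces, without function approximation. They come from repeatedly subtracting one-step transition residuals from the reward. The lower bounds hold for all adaptive algorithms, even with two actions and a uniform base policy.

## 1 Introduction

An agent often starts from a reasonable default behavior, such as a rollout policy or a pretrained language model, and uses simulation to do better. In text generation the next state is determined by the chosen token. It then suffices to draw many trajectories and keep a good one. An agent that deals with users, tools or a physical system also faces randomness that it cannot control. ***We ask how many simulator calls are needed to compete with all policies close to the base policy when transitions are stochastic.***

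Three obstacles arise. First, a trajectory may earn a high reward through lucky transitions, which the agent cannot reproduce. Second, separating luck from the effect of actions requires continuation values, and computing them recursively nests $H$ expectations. Finally, a policy close to the base policy may still differ from it slightly at every step, so we cannot search over a few deviation times.

We show that the number of nested levels can be made independent of $H$. We also show that, up to constants, each remaining level must cost a power of $H$.

We make three **contributions**. **(1)** We give an iteration that reduces the value error, measured in units of the temperature, from $\Delta$ to $\Delta-\log(1+\Delta)$ at any horizon. **(2)** We implement it with a simulator, at a cost polynomial in $H$ for each fixed temperature and accuracy. **(3)** We prove lower bounds with exponents of the same order. In particular, no planner attains the best-of-$N$ guarantee at cost $f(C)H^{O(1)}$, for any function $f$.

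## 2 Related Work

**Planning near a base policy.** When the controller can tilt all the randomness in a trajectory, KL-regularized control reduces to one exponential expectation (Kappen, 2005; Todorov, 2006). Huang et al. (2025) analyze best-of-$N$ in terms of coverage. Foster et al. (2025) study the computational role of coverage, and their multi-turn algorithm assumes a linear value model. Reward weighting is known to be over-optimistic under stochastic transitions (Levine, 2018; Piché et al., 2019; Paster et al., 2022). That observation concerns particular methods and does not bound the cost of all planners.

**Planning without function approximation.** Sparse sampling has a cost independent of the state space but exponential in the horizon (Kearns et al., 2002). Its lower bound hides a reward in a deterministic tree, which requires exponentially large coverage. Grill et al. (2019) obtain $\widetilde O(\varepsilon^{-4})$ calls for entropy-regularized problems, treating the discount factor and temperature as constants. Multilevel estimators of nested expectations similarly treat the depth as a constant (Syed and Wang, 2023; Sun et al., 2026). For the special case of optimal stopping, Goldberg and Chen (2018) achieve $e^{O(\varepsilon^{-2})}H^{O(1/\varepsilon)}$. App. A credits the techniques we use.

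**Research gap.** We know of no earlier result that decides whether coverage alone permits planning at polynomial cost under stochastic transitions, or that determines the power of the horizon.

## 3 Problem Setting

**Notation.** Logarithms are natural. Implied constants are absolute unless stated otherwise. Spaces are standard Borel and functions are measurable.

**Setup.** States lie in layers $\mathcal X_0,\dots,\mathcal X_H$, and $X_0$ is drawn from an initial distribution. The transition kernel is $P(\cdot\mid x,a)$, and $Pf(x,a)=\int f\,dP(\cdot\mid x,a)$. The reward $R(X_H)\in[0,1]$ is paid at the end. States may store the history, so this covers running rewards whose total lies in $[0,1]$. The base policy is $\mu(\cdot\mid x)$.

**Simulator.** An algorithm receives a state. One *call* draws from $\mu(\cdot\mid x)$ or $P(\cdot\mid x,a)$ at a state $x$ that it has already seen. Terminal states show their rewards. The *cost* is the expected number of calls, maximized over instances and input states.

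**Closeness to the base policy.** For a policy $\pi$, let

$$\mathcal L_\pi=\prod_{t<H}\frac{d\pi}{d\mu}(A_t\mid X_t),\qquad \mathrm{KL}(\pi)=\mathbb E_\pi\log \mathcal L_\pi .$$

We say that $\pi$ has *coverage* $C$ if $\mathcal L_\pi\le C$ almost surely. This implies $\mathrm{KL}(\pi)\le\log C$.

**Regularized target.** For $\beta\in(0,1]$ and $x\in\mathcal X_t$, define

$$J_\beta(\pi;x)=\mathbb E_\pi\Big[R(X_H)-\beta\sum_{i=t}^{H-1}\log\frac{d\pi}{d\mu}(A_i\mid X_i)\,\Big|\,X_t=x\Big].$$

By the Gibbs variational formula, $V_\beta=\sup_\pi J_\beta(\pi;\cdot)$ equals $R$ on $\mathcal X_H$. On the other layers it solves

$$V_\beta=\mathcal TV_\beta,\qquad \mathcal TU(x):=\beta\log\int e^{PU(x,a)/\beta}\,\mu(da\mid x).$$

**Tasks.** A *value estimator of accuracy* $\varepsilon$ returns $V_\beta(x)\pm\varepsilon$ with probability at least $3/4$. A *planner* returns an action at the current state and is run at every step. It is *$\varepsilon$-competitive* with a class of policies if its expected reward is at least $\mathbb E_\pi R(X_H)-\varepsilon$ for every $\pi$ in the class. Our lower bounds concern the first decision, so they also apply to planners that keep memory between steps.

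## 4 Evaluation strategies

### 4.1 Averaging and exponential weighting

Rollouts of the base policy give two bounds:

$$\mathbb E_\mu[R\mid x]\;\le\;V_\beta(x)\;\le\;\beta\log\mathbb E_\mu[e^{R/\beta}\mid x].$$

The left side is the value of $\mu$. The right side follows from Jensen's inequality and is exact for deterministic transitions. In that case $O(e^{1/\beta}\varepsilon^{-2})$ rollouts estimate $V_\beta$.

### 4.2 Naïve planners

With deterministic transitions, one can execute the best of $N$ rollouts. Put $q(y)=\mathbb P_\mu(R>y\mid X_0)$. The regret against a policy of coverage $C$ is at most

$$\int_0^1Cq(y)(1-q(y))^N\,dy\le C/N.$$

Thus $O(CH/\varepsilon)$ calls suffice.

**Limitations.** These methods use only the distribution of the reward under $\mu$. That distribution does not reveal whether actions or transitions cause the reward to vary.

## 5 Luck-Corrected Planning

Call a bounded function $U$ an *upper solution* if $U=R$ on $\mathcal X_H$ and $U\ge\mathcal TU$ elsewhere. Backward induction gives $U\ge V_\beta$. For a trajectory starting at time $t$, define the corrected reward

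$$\Phi_U=R(X_H)-\sum_{i=t}^{H-1}\big\{U(X_{i+1})-PU(X_i,A_i)\big\}.$$

Each summand is the luck of one transition, as judged by $U$. We apply exponential weighting to the corrected reward:

$$\mathcal SU(x)=\beta\log\mathbb E_\mu\big[e^{\Phi_U/\beta}\mid X_t=x\big].$$

Our algorithm iterates a sampled version of $\mathcal S$. It then acts according to $\pi_U(da\mid x)\propto e^{PU(x,a)/\beta}\mu(da\mid x)$.

### 5.1 Theoretical properties

The first result bounds the progress of one exact step.

**Proposition 1 (Horizon-free contraction).** *If $U$ is an upper solution with $U-V_\beta\le\beta\Delta$ everywhere, then $\mathcal SU$ is an upper solution with*

$$\mathcal SU-V_\beta\le\beta\{\Delta-\log(1+\Delta)\}.$$

*Proof in App. B.*

A large error falls by about $\log\Delta$, and a small error falls to at most $\Delta^2/2$. The number of steps needed is therefore at most a constant times

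$$D(\beta,\varepsilon):=\frac{1}{\beta\log(1+1/\beta)}+\log\log\frac3\varepsilon .$$

**Theorem 1 (Upper bounds).** *Let $\beta,\varepsilon\in(0,1]$. There are a value estimator of accuracy $\varepsilon$ and a planner whose policy satisfies $J_\beta(\widehat\pi;\cdot)\ge V_\beta-\varepsilon$, each with cost at most*

$$(2H/\beta)^{O(D(\beta,\varepsilon))}\,\varepsilon^{-O(1)}.$$

*For every $\kappa\ge1$, there is a planner that is $\varepsilon$-competitive with $\{\pi:\mathrm{KL}(\pi)\le\kappa\}$ and has cost at most*

$$e^{O(\kappa/\varepsilon)}\,H^{O\left(\frac{\kappa/\varepsilon}{\log(1+\kappa/\varepsilon)}\right)}.$$

*Proof in App. C.*

The next result shows that the growth of these exponents is unavoidable.

**Theorem 2 (Lower bounds).** *Let $d\ge1$ be an integer and $H\ge(64d)^5$. Each task below has cost at least $H^{d/20}/250$, even on finite instances with two actions and a known uniform base policy.*

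- *(a) Value estimation with accuracy $1/5$, when $1/\beta\ge4d\log(8d)$.*
- *(b) Value estimation with accuracy $\beta\,32^{-2^d}$, for any $\beta\le1$.*
- *(c) Being $\varepsilon$-competitive with $\{\mathrm{KL}\le\kappa\}$, when $\varepsilon\le1/16$ and $\kappa/\varepsilon\ge32d\log(8d)$.*
- *(d) Being $1/16$-competitive with all policies of coverage $2(8d)^d$.*
- *(e) Being $(8d)^{-d}/8$-competitive with all policies of coverage $3$.*

*Proof in App. D.*

Let $N(H)$ be the least cost of a task at horizon $H$. Its *horizon exponent* is $\limsup_{H\to\infty}\log N(H)/\log H$.

**Corollary 1 (Horizon exponents).** *The horizon exponents have the following orders.*

| Task | Range | Exponent |
|---|---|---|
| Estimate $V_\beta$ | $\beta\le1,\ \varepsilon\le1/5$ | $\Theta(D(\beta,\varepsilon))$ |
| Compete with $\mathrm{KL}\le\kappa$ | $\kappa\ge1,\ \varepsilon\le1/16$ | $\Theta\big((\kappa/\varepsilon)/\log(\kappa/\varepsilon)\big)$ |
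| Compete with coverage $C$ | $C\ge16$, fixed $\varepsilon\le1/16$ | $\Theta(\log C/\log\log C)$ |

*In the last row, the upper constant depends on $\varepsilon$.*

*Proof in App. D.4.*

**Remark 1.** With deterministic transitions all three exponents equal one, by Sec. 4. With stochastic transitions, parts (b) and (e) exclude a cost polynomial in $H$ and $1/\varepsilon$ already at $\beta=1$ and at coverage $3$.

**Conclusion.** Closeness to a base policy removes the exponential dependence on the horizon, but the degree of the resulting polynomial must grow. Two questions remain. We have not matched the constants in the exponents. Also, for constant coverage and $\varepsilon\to0$, our bounds only place the order of the exponent between $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\varepsilon^{-1}/\log(1/\varepsilon)$.

## References

- Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*.
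- Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Brown, D. B., Smith, J. E. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*.
- Cen, S., Cheng, C., Chen, Y., Wei, Y. and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.
- Chen, N. and Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. *Finance and Stochastics*.
- Chen, N., Ma, X., Liu, Y. and Yu, W. (2024). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. *Operations Research*.
- Foster, D. J., Mhammedi, Z. and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
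- Goldberg, D. A. and Chen, Y. (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.
- Grill, J.-B., Domingues, O. D., Ménard, P., Munos, R. and Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.
- Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A. and Foster, D. J. (2025). Is best-of-N the best of them? *ICML*.
- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kappen, H. J. (2005). Path integrals and symmetry breaking for optimal control theory. *Journal of Statistical Mechanics*.
- Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Levine, S. (2018). Reinforcement learning and control as probabilistic inference. arXiv:1805.00909.
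- Naesseth, C. A., Lindsten, F. and Schön, T. B. (2015). Nested sequential Monte Carlo methods. *ICML*.
- Pan, H.-R. and Schölkopf, B. (2024). Skill or luck? Return decomposition via advantage functions. *ICLR*.
- Paster, K., McIlraith, S. and Ba, J. (2022). You can't count on luck. *NeurIPS*.
- Piché, A., Thomas, V., Ibrahim, C., Bengio, Y. and Pal, C. (2019). Probabilistic planning with sequential Monte Carlo methods. *ICLR*.
- Rogers, L. C. G. (2007). Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*.
- Sun, Y., Wang, G. and Blanchet, J. (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
- Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Todorov, E. (2006). Linearly-solvable Markov decision problems. *NeurIPS*.

# Supplementary Materials

## A Extended related work

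The sum subtracted in $\Phi_U$ is the martingale penalty of information-relaxation duality (Rogers, 2007; Brown et al., 2010). The same residuals appear in sequential doubly robust estimation (Bang and Robins, 2005; Jiang and Li, 2016) and in the skill–luck decomposition of Pan and Schölkopf (2024).

Iterating such penalties is due to Chen and Glasserman (2007) for stopping and to Chen et al. (2024) for control. Their guarantee is exact convergence after a number of rounds that grows with the horizon. Local quadratic convergence is known for soft policy iteration in tabular problems (Cen et al., 2022). Proposition 1 is global and depends on neither the horizon nor the state space.

Our implementation uses the Poisson estimator (see Beskos et al., 2006) and nested weighted sampling (Naesseth et al., 2015). We prove the properties that we need.

## B Proof of Proposition 1

In Apps. B and C we divide all rewards and values by $\beta$. The temperature becomes $1$, rewards lie in $[0,B]$ with $B=1/\beta$, and we write $V$ and $J$ for the rescaled quantities.

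Fix an upper solution $U$ and put

$$c=U-\mathcal TU\ge0,\qquad \mathcal Kf(x)=\int Pf(x,a)\,\pi_U(da\mid x),\qquad s=e^{\mathcal SU-U}.$$

Telescoping gives $\Phi_U=U(X_t)+\sum_{i=t}^{H-1}\{PU(X_i,A_i)-U(X_i)\}$. Also $e^{PU-U}d\mu=e^{-c}d\pi_U$. Therefore

$$s=1\ \text{on }\mathcal X_H,\qquad s=e^{-c}\,\mathcal Ks\ \text{elsewhere},\tag{1}$$

and $0<s\le1$. Proposition 1 is the case $\lambda=0$ of the following lemma.

**Lemma 1.** *Suppose $U-V\le\Delta$. For $\lambda\in[0,1]$, the function $U^\lambda=U+\log(\lambda+(1-\lambda)s)$ is an upper solution, and*

$$U^\lambda-V\le\Delta-\log(1+\Delta)+\lambda(1+\Delta).$$

*Moreover, $J(\pi_U;\cdot)\ge V-(e^\Delta-1)$.*

*Proof.* **Upper solution.** Put $s_\lambda=\lambda+(1-\lambda)s$. Jensen's inequality gives $P\log s_\lambda\le\log Ps_\lambda$. Hence, by (1),

$$\mathcal TU^\lambda\le\mathcal TU+\log\mathcal Ks_\lambda=U+\log\big(\lambda e^{-c}+(1-\lambda)s\big)\le U^\lambda .$$

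The terminal values are unchanged.

**Error bound.** Let $r=U-V\in[0,\Delta]$. Another use of Jensen's inequality gives

$$V=\mathcal TU+\log\int e^{-Pr}d\pi_U\ge U-c-\mathcal Kr,$$

so $r\le c+\mathcal Kr$. We claim that

$$r\le(1+\Delta)(1-s).\tag{2}$$

Both sides vanish on $\mathcal X_H$. Suppose (2) holds on the next layer. Since $r$ is at most both $\Delta$ and $c+\mathcal Kr$, it is at most any convex combination of them. Using $ce^{-c}\le1-e^{-c}$,

$$
\begin{aligned}
r&\le(1-e^{-c})\Delta+e^{-c}(c+\mathcal Kr)\\
&\le(1-e^{-c})(1+\Delta)+e^{-c}(1+\Delta)(1-\mathcal Ks)\\
&=(1+\Delta)(1-s).
\end{aligned}
$$

This proves (2). Thus $s\le z:=1-r/(1+\Delta)$, where $z\ge1/(1+\Delta)$. It follows that

$$U^\lambda-V\le r+\log(z+\lambda)\le r+\log\Big(1-\frac r{1+\Delta}\Big)+\lambda(1+\Delta).$$

The right side is nondecreasing in $r\in[0,\Delta]$. Setting $r=\Delta$ gives the stated bound.

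**Policy value.** We have $\log(d\pi_U/d\mu)=PU-U+c$, so telescoping yields

$$J(\pi_U;x)=U(x)-\mathbb E_{\pi_U}\sum_i c(X_i).$$

Since $U^0\ge V$, we have $s\ge e^{-\Delta}$. By (1), $\mathcal Ks-s=(e^c-1)s\ge ce^{-\Delta}$. Summing along the trajectory gives

$$\mathbb E_{\pi_U}\sum_ic(X_i)\le e^\Delta(1-s(x))\le e^\Delta-1.$$

Together with $U\ge V$, this proves the last claim. ∎

## C Proof of Theorem 1

We define each iterate as the *mean* of a randomized procedure. The next round then has unbiased access to it, so sampling errors do not compound. Every invocation of a procedure uses fresh randomness.

### C.1 Preliminaries

**Poisson product.** Given independent copies $Y_i$ of a variable $Y\in[-\Lambda,\Lambda]$, draw $M\sim\mathrm{Poisson}(\Lambda)$ and set $F=\prod_{i=1}^M(1+Y_i/\Lambda)$. The Poisson generating function gives

$$F\ge0,\qquad \mathbb EF=e^{\mathbb EY},\qquad \mathbb EF^2\le e^{3\Lambda}.\tag{3}$$

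If $Y\le0$, then also $F\le1$.

**Weighted sampler.** A *weighted sampler for $U$* takes a nonterminal state $x$ and returns an action $A$ with a weight $W\ge0$ such that, for all bounded $f$,

$$\mathbb E[Wf(A)]=\int f(a)\,e^{PU(x,a)-U(x)}\mu(da\mid x),\qquad \mathbb EW^2\le1+\frac1H.\tag{4}$$

Generate a trajectory from $x$ using this sampler and $P$, and multiply its weights. By backward induction and (1), the product has mean $s(x)$. Its second moment is at most $(1+1/H)^H<3$.

**Initialization.** Let $U_0=R$ on $\mathcal X_H$ and $U_0=B$ elsewhere. This is an upper solution. Its sampler draws $A\sim\mu$ and returns $W=1$, except at time $H-1$. There it returns the Poisson product for $Y=R(X')-B$, with $X'\sim P(\cdot\mid x,A)$ and $\Lambda=B$. The cost is at most $1+B$.

### C.2 One sampled round

**Lemma 2.** *Let $U$ be an upper solution with $U-V\le\Delta\le B$ and a weighted sampler of cost at most $Q\ge1$. Let $\eta\in(0,1]$. There is a procedure $\widehat g$ such that $U'=U+\mathbb E\widehat g$ is an upper solution with*

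$$U'-V\le\Delta-\log(1+\Delta)+\eta .$$

*It satisfies $\operatorname{Var}\widehat g\le1$ and $|\widehat g|\le\Lambda:=1+\log((2+2B)/\eta)$. Both $\widehat g$ and a weighted sampler for $U'$ have cost $O(H^4B^6\eta^{-8}Q)$.*

*Proof.* Set

$$\lambda=\frac{\eta}{2+2B},\qquad \zeta=\frac{\eta}{6H},\qquad n=\Big\lceil\frac3{\lambda^2\zeta^2}\Big\rceil,\qquad m=\lceil2He^{3\Lambda}\rceil .$$

**The increment.** At $x\in\mathcal X_t$, let $\widehat s$ be the average of $n$ independent trajectory weights. Return

$$\widehat g(x)=\log\big(\lambda+(1-\lambda)\min\{\widehat s,1\}\big)+2\zeta(H-t).$$

This is zero at terminal states. It lies in $[\log\lambda,1]$, an interval of length $\Lambda$.

The logarithmic term is $\lambda^{-1}$-Lipschitz in $\widehat s$. Its root-mean-square distance from $\log s_\lambda(x)$ is therefore at most $\lambda^{-1}\sqrt{3/n}\le\zeta$. This gives the variance bound and

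$$|U'-U^\lambda-2\zeta(H-t)|\le\zeta\quad\text{on }\mathcal X_t .$$

The operator $\mathcal T$ is monotone and commutes with adding constants. On $\mathcal X_t$ with $t<H$, we obtain

$$\mathcal TU'\le\mathcal TU^\lambda+\zeta+2\zeta(H-t-1)\le U^\lambda-\zeta+2\zeta(H-t)\le U'.$$

So $U'$ is an upper solution. Its error bound follows from Lemma 1, because $U'\le U^\lambda+3H\zeta$ and $\lambda(1+\Delta)+3H\zeta\le\eta$.

**The new sampler.** At $x$, draw $m$ independent pairs $(A_i,W_i)$ from the sampler for $U$. For each pair, form a Poisson product $F_i$ from independent copies of

$$Y=\widehat g(X')-\widehat g(x),\qquad X'\sim P(\cdot\mid x,A_i).$$

By (3), the pair $(A_i,W_iF_i)$ satisfies the first identity in (4) for $U'$. Its weight has second moment at most $2e^{3\Lambda}$.

Return the weight $\overline W=m^{-1}\sum_iW_iF_i$, together with an action $A_i$ chosen with probability proportional to $W_iF_i$. If all weights vanish, choose $A_1$. This preserves the first identity in (4). Since $\mathbb E\overline W=e^{\mathcal TU'-U'}\le1$,

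$$\mathbb E\overline W^2\le1+2e^{3\Lambda}/m\le1+1/H.$$

**Cost.** The procedure $\widehat g$ costs $O(nHQ)$, and the new sampler costs $O(m\Lambda nHQ)$. Finally, $n=O(H^2B^2\eta^{-4})$, $m=O(HB^3\eta^{-3})$ and $\Lambda=O(B/\eta)$. ∎

### C.3 Iteration and total cost

Let $\delta=\min\{1,\varepsilon/(4\beta)\}$, so $\delta\ge\varepsilon/4$. Start from $\Delta_0=B$ and apply Lemma 2 repeatedly with

$$\eta_k=\tfrac14\min\{\Delta_k,1\}^2,\qquad \Delta_{k+1}=\Delta_k-\log(1+\Delta_k)+\eta_k .$$

Stop at the first $K$ with $\Delta_K\le\delta$.

**Number of rounds.** While $\Delta_k\ge1$, each round decreases it by at least $\frac12\log(1+\Delta_k)$. It falls to $\sqrt B$ within $O(B/\log(1+B))$ rounds, and then to $1$ within $O(\sqrt B)$ more. Once $\Delta_k\le1$, we have $\Delta_{k+1}\le\frac34\Delta_k^2$. Hence $K=O(D(\beta,\varepsilon))$.

**Cost.** In the last phase $\Delta_k\ge\Delta_{k+1}^{1/2}$, and $\Delta_{K-1}>\delta$. Thus

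$$\prod_{k<K}\min\{\Delta_k,1\}\ge\delta^{1+1/2+1/4+\cdots}=\delta^2,\qquad\prod_{k<K}\eta_k^{-1}\le4^K\delta^{-4}.\tag{5}$$

By Lemma 2, every procedure constructed has cost at most $(2HB)^{O(K)}\delta^{-32}$.

**Value estimator.** The variable $\widehat U=U_0+\sum_{k<K}\widehat g_k$ has mean $U_K\in[V,V+\delta]$ and variance at most $K$. Average $\lceil K/\delta^2\rceil$ copies. In the original units, the root-mean-square error is at most $\sqrt2\beta\delta\le\varepsilon/2$. Markov's inequality gives accuracy $\varepsilon$ with probability at least $3/4$.

**Planner.** Let $L=B+\sum_{k<K}\Lambda_k$, so $|\widehat U|\le L$. Draw $a\sim\mu(\cdot\mid x)$. Form the Poisson product $F\in[0,1]$ with parameter $2L$ for $Y=\widehat U(X')-L$, where $X'\sim P(\cdot\mid x,a)$. Accept $a$ with probability $F$, and otherwise repeat.

Given $a$, the acceptance probability is $e^{PU_K(x,a)-L}\ge e^{-L}$. The output therefore has law exactly $\pi_{U_K}$, after at most $e^L$ trials in expectation. By Lemma 1, its regularized regret in the original units is at most $\beta(e^\delta-1)\le\varepsilon$.

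By (5), $e^L\le e^B(2B)^{O(K)}\delta^{-4}$. Also $e^B\le(2B)^{D(\beta,\varepsilon)}$. Both algorithms thus have the claimed cost.

**Competing with a KL ball.** Run the planner with $\beta=\varepsilon/(2\kappa)$ and accuracy $\varepsilon/2$. If $\mathrm{KL}(\pi)\le\kappa$, then

$$\mathbb E_{\widehat\pi}R\ge\mathbb EJ_\beta(\widehat\pi;X_0)\ge\mathbb EV_\beta(X_0)-\frac\varepsilon2\ge\mathbb E_\pi R-\varepsilon .$$

Here $1/\varepsilon\le B$, so $D(\beta,\varepsilon/2)=O(B/\log(1+B))$. The factors that do not involve $H$ are $e^{O(B)}$. ∎

## D Proof of Theorem 2

The instances consist of $d$ nested blocks. Each block runs a hidden random walk, driven either by the actions or by the transitions. The endpoint of the walk determines the chance that the next block is driven by the actions. We show that identifying one block's type requires identifying the types of many blocks below it.

### D.1 Construction

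Put $n=\lfloor(H-1)/d\rfloor$ and $w=\lfloor n^{1/4}\rfloor$. The assumption on $H$ gives $n\ge H/(2d)\ge32H^{4/5}$ and $H\ge2^{30}$. Using $w\ge n^{1/4}/2$, we obtain

$$n^{-1/4}\le\frac1{8d},\qquad \rho:=\frac3{\sqrt w}\le H^{-1/20}.\tag{6}$$

Fix $p\in(0,1)$, and let $S$ be a sum of $n$ independent uniform signs. Let $\theta$ be the smallest integer with $\mathbb P(S>\theta)\le p$, and define

$$\sigma(z)=\min\{1,(z-\theta)_+/w\}.$$

This function is $1/w$-Lipschitz. Every atom of $S$ has mass at most $n^{-1/2}$, and $\mathbb P(S\ge\theta)>p$. Therefore

$$\mathbb P(\sigma(S)>0)\le p,\qquad p_1:=\mathbb P(\sigma(S)=1)\ge p-\frac1{8d}.\tag{7}$$

**Blocks.** The actions are $\pm1$ and $\mu$ is uniform. A *root* has a level $j\in\{0,\dots,d\}$ and a type $+$ or $-$. A level-$0$ root waits until time $H$, then pays $1$ if its type is $+$ and $0$ otherwise.

A root of level $j\ge1$ starts a block of $n$ steps with a running sum equal to zero. Each state $x$ in the block carries a fresh uniform sign $b(x)$. When action $a$ is taken at $x$, the sum increases

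- by $a\,b(x)$ if the root has type $+$;
- by an independent uniform sign if the root has type $-$.

If the final sum is $z$, the last transition leads to a root of level $j-1$ that has type $+$ with probability $\sigma(z)$. We call this root a *child* of the block's root.

**First decision.** At the state $x_0$, a *risky* action leads to a level-$d$ root of an unknown fixed type $\tau$. A *safe* action leads to a known constant reward. A planner receives $x_0$. A value estimator receives a level-$d$ root of type $\tau$.

**State names.** Append to each state after time $0$ a fresh uniform index in $\{1,\dots,I\}$. Then rename the states of each layer by an independent uniformly random bijection, fixed in advance. Each choice of bijections gives a finite, fully observed instance. Values do not depend on that choice.

### D.2 The type is hard to determine

**Lemma 3.** *Suppose an algorithm has cost at most $N$, and take $I\ge100(100N+1)^2$. Averaged over the state names and the input state, its output laws under $\tau=+$ and $\tau=-$ are within total variation distance $100N\rho^d+0.04$.*

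*Proof.* **Step 1: remove the names.** Halt the algorithm if it attempts more than $100N$ calls. This changes its output with probability at most $0.01$. Except with a further probability $0.01$, all indices that it encounters are distinct. As long as they are distinct, each new name is uniform among the unused names in its layer, independently of the underlying state. The algorithm could generate such names itself.

At a total price of $0.04$ over the two types, we may therefore work in the following model. The algorithm grows a tree with at most $100N$ calls. Each transition call creates a new vertex, and only terminal rewards are observed. The safe branch does not depend on $\tau$. All other rewards are determined by the types of level-$0$ roots.

**Step 2: sample types only when needed.** For each block we maintain two sets of edge increments, one for each possible type of its root. Initially none are sampled. To *open* a root means to determine its type. We open every level-$0$ root when it is created. Opening a level-$d$ root means reading $\tau$.

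To open a child $u$ of a root $v$, do the following.

1. Go through the unsampled edges on the path from $v$ to $u$, in order. Suppose such an edge leaves $x$ with action $a$.
   - If no edge out of $x$ has been sampled, draw one uniform sign and use it as the increment for both types. Define $b(x)$ so that $a\,b(x)$ equals this sign.
   - Otherwise, use $a\,b(x)$ for type $+$ and a fresh uniform sign for type $-$.
2. Let $S^+$ and $S^-$ be the two path sums. Draw a fresh uniform $\xi\in[0,1]$. The two candidate types of $u$ are given by $\mathbf 1\{\xi\le\sigma(S^+)\}$ and $\mathbf 1\{\xi\le\sigma(S^-)\}$, with $1$ meaning $+$.
3. Put $q=\lceil\sqrt w\rceil$. If the candidates agree and $u$ is among the first $q$ opened children of $v$, give $u$ their common value. Otherwise open $v$, unless it is already open, and use the candidate belonging to its type.

**Step 3: this simulation has the correct law.** For $0\le j\le d$, define system $j$ as follows. Blocks with roots of level greater than $j$ are sampled in the ordinary way as calls arrive. The other blocks use Step 2. System $0$ is the model of Step 1, and system $d$ is our simulation.

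In system $j\ge1$, opening a level-$j$ root only reads a type that is already determined, and has no other effect. Each of its children receives the candidate belonging to that true type, whether or not the type is read. The other candidate therefore has no influence on the algorithm.

For the true type, Step 2 draws exactly the independent signs and uniform variables of the construction, each when first needed. Drawing them earlier does not change the law of the interaction. Hence systems $j$ and $j-1$ give the same law.

**Step 4: count openings.** Let $N_j$ be the number of level-$j$ roots opened in the simulation. Then $N_0\le100N$.

Within a block, the first opened child creates no edge on which the two increments differ. Each later child creates at most one, namely the edge where its path leaves the previously sampled subtree. For each of the first $q$ opened children, it follows that $|S^+-S^-|\le2(q-1)$.

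Because $\xi$ is fresh, the candidates for such a child disagree with conditional probability at most $2(q-1)/w\le2/\sqrt w$. In addition, at most $N_j/q$ roots of level $j+1$ have more than $q$ opened children. Consequently,

$$\mathbb EN_{j+1}\le\Big(\frac2{\sqrt w}+\frac1q\Big)\mathbb EN_j\le\rho\,\mathbb EN_j .$$

The probability that $\tau$ is ever read is at most $\mathbb EN_d\le100N\rho^d$. With shared randomness, the simulations for the two values of $\tau$ coincide unless it is read. ∎

By (6), any task that forces total variation distance at least $1/2$ has cost

$$N\ge0.0046\,\rho^{-d}\ge H^{d/20}/250.\tag{8}$$

### D.3 Each task determines the type

From a level-$d$ root of type $+$, a policy can condition the walk in every block on $\sigma(S)=1$. To do so, it multiplies the base probability of each action by the ratio of the conditional probabilities of this event after and before the action. These ratios telescope to $1/p_1$ within a block. This policy has

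$$\text{reward }1\quad\text{and}\quad\text{coverage }p_1^{-d}.\tag{9}$$

From a root of type $-$, the next root has type $-$ with probability at least $1-p$, whatever the actions. From a level-$d$ root of type $-$, every policy therefore has

$$\text{expected reward at most }1-(1-p)^d.\tag{10}$$

**(a)** Take $p=1/(4d)$, so $p_1\ge1/(8d)$. By (9), the regularized value for type $+$ is at least $1-\beta d\log(8d)\ge3/4$. By (10), the value for type $-$ is at most $1/4$. An estimator of accuracy $1/5$ identifies the type with probability at least $3/4$, so (8) applies.

**(b)** Take $p=1/2$. Let $\beta G_j$ be the difference between the regularized values of level-$j$ roots of types $+$ and $-$. By symmetry, values do not depend on the signs $b(x)$. We have $G_0=1/\beta\ge1$.

In a block of type $+$, the Bellman equation averages exponentiated values over the increments. In a block of type $-$, it averages the values themselves. Thus

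$$G_{j+1}=\psi(G_j),\qquad \psi(g):=\log\mathbb Ee^{g\sigma(S)}-g\,\mathbb E\sigma(S).$$

By (7), $\sigma(S)$ equals $0$ with probability at least $1/2$ and $1$ with probability at least $1/4$. Its variance is therefore at least $1/8$. Since $e^u\ge1+u+u^2/3$ for $u\ge-1$,

$$\psi(g)\ge\log(1+g^2/24)\ge g^2/32\qquad(0\le g\le1).$$

The function $\psi$ is convex with $\psi'(0)=0$, so it is nondecreasing on $[0,\infty)$. Induction gives $G_d\ge32^{1-2^d}$. The two values differ by more than twice the required accuracy, and (8) applies.

**(d)** Take $p=1/(4d)$ and safe reward $1/2$, and start at $x_0$.

- For type $+$, the risky action followed by (9) has coverage at most $2(8d)^d$ and reward $1$. A $1/16$-competitive planner thus chooses the safe action with probability at most $1/8$.
- For type $-$, the safe action followed by $\mu$ has coverage $2$. The risky action yields at most $1/4$, so the planner chooses it with probability at most $1/4$.

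The two laws of the first action are at distance at least $5/8$, and (8) applies.

**(c)** Use the instances of (d), but start at $x_0$ only with probability $16\varepsilon$. Otherwise start at a state from which the reward is always zero, where the comparison policies follow $\mu$. These policies have

$$\mathrm{KL}\le16\varepsilon\log\big(2(8d)^d\big)\le32\varepsilon d\log(8d)\le\kappa.$$

An $\varepsilon$-competitive planner has regret at most $1/16$ conditional on $x_0$, and the argument for (d) applies.

**(e)** Take $p=1-1/(8d)$, put $\gamma=(8d)^{-d}$, and use safe reward $1-\gamma/2$. By (7) and (9), reward $1$ is attainable for type $+$ with coverage at most

$$2\big(1-1/(4d)\big)^{-d}\le8/3.$$

By (10), the risky action yields at most $1-\gamma$ for type $-$. A wrong first action thus loses at least $\gamma/2$ under either type. A $\gamma/8$-competitive planner errs with probability at most $1/4$, and (8) applies. ∎

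### D.4 Proof of Corollary 1

The upper bounds follow from Theorem 1, with $\kappa=\log C$ for the last row.

Every exponent is at least $1$. Indeed, two instances that differ only in their terminal rewards can require different answers, and reaching a reward from time $0$ takes $H$ calls. This handles bounded parameter ranges.

Otherwise, Theorem 2 gives an exponent of at least $d/20$ for the largest admissible $d$. Parts (c) and (d) yield the second and third rows. Part (a) yields the first term of $D(\beta,\varepsilon)$.

If $\varepsilon\le\beta^2$, part (b) applies whenever $32^{2^d}\le\varepsilon^{-1/2}$, which yields the second term. If $\varepsilon>\beta^2$, the second term is at most a constant times the first. ∎
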